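# How Many Times Can GD and SGD Overfit in Smooth Stochastic Convex Optimization?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the test error of Gradient Descent (GD) and Stochastic Gradient Descent (SGD) as a function of the training horizon $\eta T$, on a single realizable smooth convex problem with $n$ samples. Stability bounds suggest that this curve falls and then rises. Zhang, Teng and Zhang (2023) conjectured instead that it stays at $O(1/n)$. We show that neither shape holds in general, and we determine up to constants which shapes occur beyond horizon $n^2$. The square root of the excess risk always has bounded Dirichlet energy as a function of $\log(\eta T)$. Conversely, every slowly varying curve of small enough height and energy is followed by both algorithms, for all step-sizes $\eta\le1$, on one instance of polynomial dimension. As a consequence, the maximal number of times that GD or SGD can overfit and then recover is $\Theta(\sqrt{\log(\eta T/n^2)})$. In infinite dimension the test error can oscillate forever.

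## 1 Introduction

Early stopping rests on a simple picture: test error improves, reaches a minimum, and then deteriorates. Neural networks do not always behave in this way, since their test error can rise and later fall again (Nakkiran et al., 2020). It is natural to ask whether convexity, smoothness and the absence of noise restore a simple picture.

Zhang, Teng and Zhang (2023) examined the effect of the horizon $\eta T$ in smooth stochastic convex optimization (SCO). For realizable losses, the known upper bound on the excess risk has order $\frac1{\eta T}+\frac{\eta T}{n^2}$ (Lei and Ying, 2020; Nikolakakis et al., 2023), which is U-shaped. Zhang et al. conjectured that the increasing term is an artifact. As evidence they showed that the risk is monotone in dimension one, and that it stays nearly optimal in linear regression.

A bound that holds at each horizon separately says little about how a single run evolves. *Once a gradient method has overfit a noiseless smooth convex problem, can more training repair it, and how often can this happen?* We answer with matching lower and upper bounds.

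**Our contributions.** The results are summarized in Table 1.

- We construct instances on which the learning curves of GD and SGD follow a prescribed function of $\log(\eta T)$ with small Dirichlet energy (Theorem 3).
- We prove that every learning curve has bounded energy (Theorem 5), so this condition is necessary up to a constant.
- We deduce that the maximal number of overfitting episodes is $\Theta(\sqrt{\log(\eta T/n^2)})$ once $\eta T/n^2$ exceeds a constant (Theorems 4 and 6). The constants do not depend on $n$ or $\eta$.

The conjecture of Zhang et al. fails as a special case.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\ln_+x=\max\{0,\ln x\}$. The norm of a Euclidean or Hilbert space is $\|\cdot\|$, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The letter $C$ denotes an absolute constant. We have not optimized numerical constants.

## 2 Preliminaries

A sample $S=(z_1,\dots,z_n)$ is drawn i.i.d. from a distribution $\mathcal D$. The population and empirical risks of a loss $f$ are
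$$F(w)=\mathbb E_{z\sim\mathcal D}f(w,z),\qquad F_S(w)=\frac1n\sum_{i=1}^nf(w,z_i).$$

### 2.1 Gradient Methods

Both algorithms start from a point $w_1$ that does not depend on $S$. They use a step-size $\eta\in(0,1]$ and iterate
$$w_{t+1}=w_t-\eta\sum_{i=1}^n\pi_{t,i}\nabla f(w_t,z_i).$$
For GD, $\pi_{t,i}=1/n$. For SGD, $\pi_{t,i}=\mathbf 1\{i=i_t\}$ with independent uniform indices $i_t\in[n]$. The output is $\bar w_T=\frac1T\sum_{t\le T}w_t$. Unless stated otherwise, every result holds for both algorithms.

### 2.2 Realizable Smooth SCO

**Definition 1.** An *instance* is a triple $(f,\mathcal D,w_1)$ in which every $f(\cdot,z)$ is convex and 1-smooth, and all of these functions have a common minimizer $w^*$ with $\|w_1-w^*\|\le1$. We normalize $f(w^*,z)=0$.

The excess risk is $R_T=\mathbb EF(\bar w_T)$, where the expectation covers the sample and the algorithm. We work with
$$\psi_T=\sqrt{2R_T},\qquad \psi_T^{\rm last}=\sqrt{2\,\mathbb EF(w_T)}.$$

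We recall some standard facts. Let $h\ge0$ be convex and 1-smooth with $h(w^*)=0$. Then $\|\nabla h\|^2\le2h$, so $\sqrt{2h}$ is 1-Lipschitz. Also $\langle\nabla h(w),w-w^*\rangle\ge h(w)+\frac12\|\nabla h(w)\|^2$. Expanding squares gives, for $w^+=w-\eta\nabla h(w)$ and any $v$,
$$\|w^+-w^*\|^2\le\|w-w^*\|^2-2\eta h(w),\qquad \|w^+-v\|^2\le\|w-v\|^2+2\eta h(v).$$
Apply these with $h=\sum_i\pi_{t,i}f(\cdot,z_i)$, take $v=w_s$ in the second, and sum over steps. We obtain
$$\|w_t-w^*\|\le1,\qquad \sum_{t\ge1}2\eta\,\mathbb EF_S(w_t)\le1,\tag{1}$$
$$\mathbb E\|w_t-w_s\|^2\le2\eta(t-s)\,\mathbb EF_S(w_s)\qquad(s\le t).\tag{2}$$

## 3 Overview of Results: Training Horizon and Repeated Overfitting

By (1), the expected training error of $\bar w_T$ is at most $1/(2\eta T)$. A large test error at a long horizon is therefore overfitting.

**Definition 2.** A run has *$M$ episodes by time $T$* if there are times $T_0<T_1<\dots<T_{2M}\le T$ with $R_{T_j}\le\frac1{400}$ for even $j$ and $R_{T_j}\ge\frac1{100}$ for odd $j$.

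Between consecutive times in this definition, $\psi$ changes by at least $1/\sqrt{200}$.

| Setting | Episodes by time $T$ | Source |
|---|---|---|
| Dimension one | $0$ | Zhang et al. (2023) |
| Quadratic losses, GD | at most $100$ | Proposition 7 |
| General losses, upper bound | $O\big(1+\sqrt{\ln_+(\eta T/n^2)}\big)$ | Theorem 6 |
| General losses, lower bound ($\eta T\ge Cn^2$) | $\Omega\big(\sqrt{\ln(\eta T/n^2)}\big)$ | Theorem 4 |

*Table 1: Repeated overfitting in realizable smooth SCO.*

The square root in the table comes from an energy budget. Regard $\psi$ as a function of $s=\ln(\eta T)$. We show that $\int\psi'(s)^2ds=O(1)$, and that a constant fraction of this budget can be spent freely after horizon of order $n^2$. An episode of length $\ell$ in the variable $s$ costs energy of order $1/\ell$. Thus $M$ episodes need length of order $M$ each, and $M^2$ in total.

## 4 Main Theorems: Lower Bounds in Realizable Smooth SCO

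### 4.1 Prescribing the Learning Curve

**Theorem 3.** *Let $n\ge1$, $\epsilon\in(0,1)$ and $\tau_0=n^2/\epsilon^2$. Let $\varphi:\mathbb R\to[0,\frac16]$ be $\lambda$-Lipschitz, with $\varphi(s)=0$ for $s\le0$ and*
$$\int_0^\infty\varphi'(s)^2\,ds\le10^{-5}.$$
*There is an instance on a separable Hilbert space such that the following hold for every $\eta\in(0,1]$.*

1. *For every $T\ge1$,*
$$\Big|\psi_T-\varphi\Big(\ln\frac{\eta T}{\tau_0}\Big)\Big|\le250\lambda+7\epsilon.$$
2. *For every integer $k\ge1$ and $T=\lceil\tau_0e^{5k}/\eta\rceil$, we have $|\psi^{\rm last}_T-\varphi(5k)|\le8\epsilon$.*

*If $\varphi$ is constant on $[\Lambda,\infty)$ for some $\Lambda\ge1$, the dimension can be taken to be $O\big(n^3\Lambda\epsilon^{-4}\log(2n\Lambda/\epsilon)\big)$.*

The instance depends on $n$, but not on $\eta$, $T$ or the choice of algorithm. Part 2 does not involve $\lambda$. By linear interpolation, it realizes at geometrically spaced times every sequence in $[0,\frac16]$ that starts at zero and whose squared increments sum to at most $5\cdot10^{-5}$. For $n\ge2$ and $\epsilon=n^{-1/2}$, the last iterate returns to the optimal rate $O(1/n)$ at every zero of the sequence.

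As a first example, let $\varphi$ rise to $\frac16$ with slope $3\cdot10^{-5}$ and stay there, and let $\epsilon=10^{-3}$. Then $R_T\ge\frac1{100}$ whenever $\eta T\ge Cn^2$. This disproves the conjecture of Zhang et al. (2023, Section 5).

### 4.2 Many Episodes

**Theorem 4.** *For all $n,M\ge1$ there is an instance of dimension $O(n^3M^2\log(2nM))$ on which, for every $\eta\in(0,1]$, the run has $M$ episodes by any time $T$ with*
$$\eta T\ge n^2e^{CM^2}.$$
*For every $n$ there is also an instance on a separable Hilbert space on which, for every $\eta\in(0,1]$,*
$$\liminf_{T\to\infty}R_T\le\tfrac1{400},\qquad\limsup_{T\to\infty}R_T\ge\tfrac1{100}.$$

Both theorems are proved in Appendix A.

## 5 Upper Bounds for Long Horizons

We now show that neither the energy condition nor the number of episodes can be improved by more than a constant factor.

### 5.1 The Energy of a Learning Curve

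The first sum below is the discrete form of $\int(d\psi/ds)^2ds$ with $s=\ln(\eta T)$.

**Theorem 5.** *For every instance, every $n$ and every $\eta\in(0,1]$,*
$$\sum_{T\ge1}T(\psi_{T+1}-\psi_T)^2\le256.$$
*Moreover, if $2T_k\le T_{k+1}\le256T_k$ for all $k$, then $\sum_k(\psi^{\rm last}_{T_{k+1}}-\psi^{\rm last}_{T_k})^2\le288$.*

**Proof.** For $k\ge0$ let $I_k=\{2^k,\dots,2^{k+1}-1\}$, and define $b_k\ge0$ by $b_k^2=\sum_{t\in I_k}2\eta\,\mathbb EF_S(w_t)$. By (1), $\sum_kb_k^2\le1$.

Let $s_k\in I_k$ minimize $\mathbb EF_S(w_t)$ over $I_k$, and put $s_{-1}=1$ and $b_{-1}=0$. By (2),
$$\|w_t-w_{s_{k-1}}\|_{L^2}\le2b_{k-1}\qquad(t\in I_k).$$
Chaining through the times $s_{j-1},\dots,s_{k-1}$ gives
$$\|w_t-w_{t'}\|_{L^2}\le4\sum_{i=j}^kb_{i-1}\qquad(t\in I_j,\ t'\in I_k,\ j\le k).\tag{3}$$

Suppose $T+1\in I_k$. The fraction of $[T]$ lying in $I_0\cup\dots\cup I_i$ is at most $2^{i+1-k}$. Averaging (3) therefore gives
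$$\|w_{T+1}-\bar w_T\|_{L^2}\le8B_k,\qquad B_k=\sum_{i=0}^k2^{i-k}b_{i-1}.$$
Since $\sqrt{2F}$ is 1-Lipschitz,
$$|\psi_{T+1}-\psi_T|\le\|\bar w_{T+1}-\bar w_T\|_{L^2}\le\frac{8B_k}{T+1}.$$
The terms with $T+1\in I_k$ thus contribute at most $64B_k^2$. Young's convolution inequality gives $\sum_kB_k^2\le4$, which proves the first claim.

For the second claim, apply (3) to $T_k$ and $T_{k+1}$. Each sum has at most nine terms, and each $b_i$ appears in at most two sums. Cauchy–Schwarz bounds the total by $16\cdot9\cdot2=288$. ∎

### 5.2 The Number of Episodes

**Theorem 6.** *For every instance, every $n$ and every $\eta\in(0,1]$, the number of episodes by time $T$ is at most $C\big(1+\sqrt{\ln_+(\eta T/n^2)}\big)$.*

The proof, in Appendix B, combines Theorem 5 with the known stability bound. The hard instances of Zhang et al. are quadratic, and such losses behave very differently.

**Proposition 7.** *If every $f(\cdot,z)$ is quadratic, GD has at most $100$ episodes.*

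**Proof.** We have $\bar w_T-w^*=m_T(\nabla^2F_S)(w_1-w^*)$, where $m_T(x)=\frac1T\sum_{t=0}^{T-1}(1-\eta x)^t$. For $x\in[0,1]$, the values $m_T(x)$ lie in $[0,1]$ and are nonincreasing in $T$. By the spectral theorem, $\sum_j\|\bar w_{T_{j+1}}-\bar w_{T_j}\|^2\le1$ for any increasing times $T_j$. Hence $M$ episodes force $2M/200\le1$. ∎

## 6 Proof Overviews

The proof of Theorem 3 has three steps.

*A deterministic flow.* We first build a convex gradient flow $q=(x,p)$ along which $\|p\|$ follows the target curve. A convex flow cannot retrace its steps. We therefore keep rotating both $x$ and $p$ into new directions. A rotation by an angle $\delta$ costs only $O(\delta^2)$ of the distance to the minimizer, and it takes constant time on the logarithmic scale. This is why the total cost is a sum of squared increments.

*Hiding $p$ from the sample.* We next replace $p$ by $p\otimes u_A$, where the unit vector $u_A$ encodes the set $A$ of training points. Training points do not penalize this direction. A fresh point charges a fixed multiple of $\|p\|^2$. The difficulty is that the loss must be fixed before $A$ is drawn. We resolve it by writing $u_A$ as an average of vectors $a_{A,z}$ over $z\in A$, where $\langle a_{A,z},u_B\rangle=1$ for *every* $B\ni z$. The loss at $z$ then takes a maximum over all candidate sets $A\ni z$. All candidates tie along the intended path, so the true one supplies a subgradient.

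*Smoothing.* Finally we pass to Moreau envelopes. The vectors $a_{A,z}$ have norm $O(n)$, and the squared speed of the flow integrates to $O(1/\tau_0)$. The mean squared distance between the algorithm and the flow is then $O(n^2/\tau_0)$, uniformly over all times.

## 7 Additional Related Work

Overfitting along a direction determined by the sample goes back to Shalev-Shwartz et al. (2010) and Feldman (2016). Amir et al. (2021) and Livni (2024) made GD find such directions for nonsmooth losses. Burla and Livni (2026) obtained constant excess risk for projected GD at horizon $n^{3/2}$, and noted that their bounds do not cover smooth objectives. These works concern the onset of overfitting. Building a convex loss by interpolating prescribed trajectories follows Taylor et al. (2017) and Livni (2024).

Chen et al. (2021) designed generalization curves as functions of the number of features. Bodin and Macris (2022) exhibited several descents in time for gradient flow on linear models. Proposition 7 shows that realizable quadratic models allow GD only boundedly many descents of constant size.

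The idea of rotating into new directions at negligible cost comes from the examples of Baillon (1978) and Hundal (2004), in which a convex gradient flow and alternating projections fail to converge in norm. Lemma 8 is a quantitative construction of this kind with a prescribed profile. For exact gradient flow, the bound on $\int t\|\dot w\|^2dt$ behind Theorem 5 is classical (Brézis, 1973). Our chaining proof also covers SGD. A square root of a logarithm appears as well in the path-length bounds of Gupta et al. (2021) for quadratics, although a long path does not by itself produce many episodes.

## 8 Conclusion

Beyond horizon $n^2$, smoothness and realizability limit how fast the test error changes on a logarithmic time scale, but they do not determine its shape. GD and SGD can overfit and recover $\Theta(\sqrt{\log(\eta T/n^2)})$ times. Our description holds up to constants, and our instances are tuned to the sample size. We leave open the possible curves between horizons $n$ and $n^2$, and the smallest dimension that supports $M$ episodes.

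## Appendix A. Missing Proofs from Section 4

### A.1 A Convex Flow with Prescribed Heights

**Lemma 8.** *Let $K\in\mathbb N\cup\{\infty\}$. Let $(y_k)_{k\ge0}$ be a sequence in $[0,\frac12]$, constant from index $K$ on, with $y_0=0$ and $\sum_k(y_{k+1}-y_k)^2\le\frac1{2000}$. Let $D_{k+1}\ge100D_k>0$ for all $k\ge0$.*

*There are a separable Hilbert space $E$ and points $q_k=(x_k,p_k)$ in the unit ball of $E\times E$, constant from index $K$ on, with the following properties. Write $g_k=(q_k-q_{k+1})/D_k$.*

*(a) $\|p_k\|=y_k$, $\ \sum_k\|q_{k+1}-q_k\|^2\le\frac18$, and $\sup_k\|q_{k+1}-q_k\|\le12\sup_k|y_{k+1}-y_k|$.*

*(b) The norms $\|g_k\|$ are nonincreasing.*

*(c) There are affine functions $h_k$ with gradient $g_k$ such that $h_k(0)\le0$, and $h_k\ge\max\{0,h_j\}$ on the segment $[q_k,q_{k+1}]$ for all $j$.*

**Proof.** *Construction.* For $0\le k<K$ put
$$\delta_k=8\sup_j2^{-|j-k|}|y_{j+1}-y_j|.$$
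Consecutive terms differ by a factor of at most two, and $\sum_k\delta_k^2\le64\cdot\frac53\cdot\frac1{2000}\le\frac1{16}$. For finite $k\le K$ define
$$\theta_k=\sum_{i<k}\delta_i,\qquad r_k=\exp\Big(-\frac34\sum_{i<k}\delta_i^2\Big),\qquad\alpha_k=\arcsin\frac{y_k}{r_k}.$$
Then $r_k\in[0.95,1]$ and $\alpha_k\in[0,0.56]$. The derivative of $\arcsin$ is at most $1.2$ in the relevant range. Since $\delta_k\le\frac14$,
$$|\alpha_{k+1}-\alpha_k|\le\frac{1.2}{0.95}\Big(\frac{\delta_k}8+\frac{3\delta_k^2}8\Big)\le\frac{\delta_k}3.\tag{4}$$

The Gaussian kernel is positive semidefinite, so there are unit vectors $c_k$ in a separable Hilbert space $E$ with $\langle c_j,c_l\rangle=e^{-(\theta_l-\theta_j)^2/2}$. Set
$$q_k=(r_k\cos\alpha_k\,c_k,\ r_k\sin\alpha_k\,c_k),$$
and set $q_k=q_K$ for $k>K$. For $j,l\le K$,
$$\langle q_j,q_l\rangle=r_jr_l\cos(\alpha_l-\alpha_j)\,e^{-(\theta_l-\theta_j)^2/2}.$$

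*Parts (a) and (b).* Fix $k<K$ and write $\delta=\delta_k$ and $a=\alpha_{k+1}-\alpha_k$. By (4),
$$\|q_{k+1}-q_k\|^2=(r_k-r_{k+1})^2+2r_kr_{k+1}\big(1-e^{-\delta^2/2}\cos a\big)\in\big[\tfrac12\delta^2,\,2\delta^2\big].\tag{5}$$
This gives (a). It also shows that each segment is at most four times as long as the previous one, which gives (b).

*A separation inequality.* Let
$$\chi=\frac{\langle q_k,q_{k+1}\rangle}{\|q_{k+1}\|^2}=e^{\delta^2/4}\cos a.$$
Since $\cos a\ge e^{-a^2}$ here, (4) gives $e^{\delta^2/8}\le\chi\le e^{\delta^2/4}$.

Take $l$ with $k+2\le l\le K$. Put $\Theta=\theta_l-\theta_{k+1}\ge\delta/2$ and $b=\alpha_l-\alpha_{k+1}$. By (4), $|b|\le\Theta/3$. As $|a|,|b|\le0.56$, we have $|\tan a\tan b|\le4|ab|\le\delta\Theta/2$. Hence
$$\frac{\langle q_k,q_l\rangle}{\langle q_{k+1},q_l\rangle}=\chi\,(1-\tan a\tan b)\,e^{-\delta\Theta}\le e^{\delta^2/4-\delta\Theta/2}\le1.$$
The denominator is positive, so $\langle q_{k+1}-q_k,q_l\rangle\ge0$. Consequently, for $q=q_l$ and also for $q=0$,
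$$\langle q_{k+1}-q_k,\,q-q_{k+1}\rangle\ge(\chi-1)r_{k+1}^2\ge\frac{\delta^2}9.\tag{6}$$

*Part (c).* Define $L_k=\sum_{i\ge k}\|q_{i+1}-q_i\|^2/D_i$ and
$$h_k(q)=L_k+\langle g_k,q-q_k\rangle=L_{k+1}+\langle g_k,q-q_{k+1}\rangle.$$
We claim that $h_k(0)\le0$ and $h_k(q_l)\le L_l$ for all $k,l$. For $k\ge K$ the function $h_k$ is zero, so we may assume $k<K$ and $l\le K$.

- If $l\le k$, then (b) gives $h_k(q_l)\le L_k+\sum_{i=l}^{k-1}\|g_i\|\|q_{i+1}-q_i\|=L_l$.
- If $l=k+1$, there is equality.
- By (5), $D_kL_{k+1}\le2\delta^2\sum_{j\ge1}(4/100)^j=\delta^2/12$. Together with (6), this gives $h_k(0)\le0$, and $h_k(q_l)\le0$ for $l\ge k+2$.

Since $h_k(q_l)=L_l\ge0$ for $l\in\{k,k+1\}$, the function $h_k$ dominates $0$ and every $h_j$ at both ends of $[q_k,q_{k+1}]$. All these functions are affine, so it dominates them on the whole segment. ∎

### A.2 Encoding the Sample

**Lemma 9.** *Let $N>n$, and let $A,B$ range over the $n$-element subsets of $[N]$. In some Euclidean space $U$ there are unit vectors $u_A$, orthogonal projections $P_z$ for $z\in[N]$, and vectors $a_{A,z}$ for $z\in A$, such that:*

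*(a) $P_zu_A=0$ if $z\in A$, and $\|P_zu_A\|^2=\kappa$ if $z\notin A$, where $\kappa\in[\frac18,1]$ depends only on $n$.*

*(b) $\frac1n\sum_{z\in A}a_{A,z}=u_A$, and $\langle a_{A,z},u_B\rangle=1$ whenever $z\in A\cap B$.*

*(c) $\|a_{A,z}\|\le5n$.*

**Proof.** For $0\le j\le n$ let $\mu_j=1/(Z\sqrt{j+1})$, where $Z$ is chosen so that $\sum_j\mu_j=1$. Then $Z\le2\sqrt{n+1}\le\sqrt{8n}$. For the subsets $I\subseteq[N]$ with $|I|\le n$, take orthogonal vectors $\omega_I$ with $\|\omega_I\|^2=\binom n{|I|}/\mu_{|I|}$. Put
$$u_A=\sum_{I\subseteq A}\frac{\omega_I}{\|\omega_I\|^2}.$$
Then $\|u_A\|=1$ and $\langle\omega_I,u_A\rangle=\mathbf 1\{I\subseteq A\}$.

(a) For fixed $z$, the vectors $\nu_{I,z}=\omega_{I\cup\{z\}}-\omega_I$, with $z\notin I$ and $|I|<n$, are orthogonal. Let $P_z$ project onto their span. The inner product $\langle\nu_{I,z},u_A\rangle$ is zero if $z\in A$, and equals $-\mathbf 1\{I\subseteq A\}$ otherwise. In the second case, since $\mu_j$ decreases in $j$,
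$$\|P_zu_A\|^2=\sum_{j=0}^{n-1}\frac{\binom nj}{\binom nj/\mu_j+\binom n{j+1}/\mu_{j+1}}\ge\mu_n\sum_{j=0}^{n-1}\frac{j+1}{n+1}=\frac{n\mu_n}2\ge\frac18.$$

(b) Let $X_j$ be the average of $\omega_I$ over the $j$-subsets of $A$, so that $u_A=\sum_j\mu_jX_j$. For $z\in A$, let $\bar\nu_{j,z}$ be the average of $\nu_{I,z}$ over the $j$-subsets of $A\setminus\{z\}$. Then $\frac1n\sum_{z\in A}\bar\nu_{j,z}=X_{j+1}-X_j$. Define
$$a_{A,z}=\omega_\emptyset+\sum_{j=0}^{n-1}m_j\bar\nu_{j,z},\qquad m_j=\sum_{i>j}\mu_i.$$
Summation by parts shows that these vectors average to $u_A$. If $z\in B$, every $\bar\nu_{j,z}$ is orthogonal to $u_B$, so $\langle a_{A,z},u_B\rangle=\langle\omega_\emptyset,u_B\rangle=1$.

(c) For fixed $z$ the vectors $\bar\nu_{j,z}$ are orthogonal, and
$$\|\bar\nu_{j,z}\|^2=\frac n{(j+1)\mu_{j+1}}+\frac n{(n-j)\mu_j}.$$
Using $m_j\le1$ and $m_j\le(n-j)\mu_j$, we obtain
$$\|a_{A,z}-\omega_\emptyset\|^2\le nZ\sum_{j=0}^{n-1}\frac{\sqrt{j+2}}{j+1}+n^2\le nZ\sqrt{8n}+n^2\le9n^2.$$
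Finally, $\|\omega_\emptyset\|=\sqrt Z\le2n$. ∎

### A.3 Tracking a Nonsmooth Flow

The Moreau envelope of a proper closed convex function $\ell$ is
$$w\mapsto\min_u\big\{\ell(u)+\tfrac12\|w-u\|^2\big\}.$$
It is convex and 1-smooth, and its gradient $G$ at $w$ satisfies $G\in\partial\ell(w-G)$ (Moreau, 1965). A vector $s$ is a *$\zeta$-subgradient* of $\ell$ at $v$ if $\ell(v)<\infty$ and $\ell(u)\ge\ell(v)+\langle s,u-v\rangle-\zeta$ for all $u$.

**Lemma 10.** *Fix $S$, and suppose that $f(\cdot,z_i)$ is the Moreau envelope of $\ell_i$. Let $v$ be a continuous piecewise linear path with $v(0)=w_1$ and right derivative $v'(\sigma)=-\frac1n\sum_is_i(\sigma)$. Assume that $s_i(\sigma)$ is a $\zeta(\sigma)$-subgradient of $\ell_i$ at $v(\sigma)$, and that $\|s_i(\sigma)\|\le\Gamma(\sigma)$ for a nonincreasing function $\Gamma$. Then for every $t$,*
$$\mathbb E\|w_t-v((t-1)\eta)\|^2\le12\,\Gamma(0)^2+12\int_0^\infty\Gamma^2+2\int_0^\infty\zeta.$$

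**Proof.** Put $\sigma_0=(t-1)\eta$, $e=w_t-v(\sigma_0)$, $G_i=\nabla f(w_t,z_i)$ and $\gamma=\Gamma(\sigma_0)$. Let $\sigma\in[\sigma_0,\sigma_0+\eta]$. Adding the subgradient inequalities at $w_t-G_i$ and at $v(\sigma)$ gives
$$\langle G_i-s_i(\sigma),\,w_t-G_i-v(\sigma)\rangle\ge-\zeta(\sigma).$$
Since $\|s_i(\sigma)\|\le\gamma$ and $\|v(\sigma)-v(\sigma_0)\|\le\gamma$, it follows that
$$\langle G_i-s_i(\sigma),e\rangle\ge\|G_i\|^2-2\gamma\|G_i\|-\gamma^2-\zeta(\sigma).$$

Write $\operatorname{avg}$ for the average over $i\in[n]$ and $\sigma\in[\sigma_0,\sigma_0+\eta]$. The next error is $e^+=e-\eta\big(\sum_i\pi_{t,i}G_i-\operatorname{avg}s_i(\sigma)\big)$. Conditionally on the past, and using $\eta^2\le\eta$,
$$\begin{aligned}
\mathbb E\|e^+\|^2-\|e\|^2&\le\eta\operatorname{avg}\big[-2\langle G_i-s_i(\sigma),e\rangle+(\|G_i\|+\gamma)^2\big]\\
&\le\eta\operatorname{avg}\big[-\|G_i\|^2+6\gamma\|G_i\|+3\gamma^2+2\zeta(\sigma)\big]\\
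&\le12\eta\gamma^2+2\int_{\sigma_0}^{\sigma_0+\eta}\zeta.
\end{aligned}$$
Sum over the steps. Monotonicity of $\Gamma$ gives $\sum_{t\ge1}\eta\,\Gamma((t-1)\eta)^2\le\Gamma(0)^2+\int_0^\infty\Gamma^2$. ∎

### A.4 Proof of Theorem 3

**The path.** Let $\mathcal D$ be uniform on $[N]$, where $N=\lceil n^2/\epsilon^2\rceil$, and take the objects of Lemma 9. Put $K=\lceil\Lambda/5\rceil$ if $\varphi$ is constant on $[\Lambda,\infty)$, and $K=\infty$ otherwise. Define
$$t_0=0,\qquad t_k=\tau_0e^{5k}\ \ (k\ge1),\qquad D_k=t_{k+1}-t_k,\qquad y_k=\frac{\varphi(5k)}{\sqrt\kappa}.$$
Then $y_k\le\sqrt8/6<\frac12$. By Cauchy–Schwarz, $\sum_k(y_{k+1}-y_k)^2\le40\int\varphi'^2\le\frac1{2000}$. So Lemma 8 applies. Let $q(\sigma)$ be the path that moves linearly from $q_k$ to $q_{k+1}$ during $[t_k,t_{k+1}]$.

For $q=(x,p)\in E\times E$ and $a\in U$, write
$$q[a]=(x,\,p\otimes a)\in E\times(E\otimes U).$$
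This is linear in $q$ and affine in $a$. By Lemma 9,
$$\|g_k[a_{B,z}]\|\le5n\|g_k\|,\qquad\langle g_k[a_{B,z}],q[u_A]\rangle=\langle g_k,q\rangle\quad(z\in A\cap B).\tag{7}$$

Let $C_z$ be the closed convex hull of $0$ and all the points $q_k[u_A-P_zu_A]$, over all $k$ and $A$. It lies in the unit ball. It also lies in the kernel of the orthogonal projection $0\oplus(\mathrm{Id}\otimes P_z)$. If $q=(x,p)$ is a convex combination of the $q_k$, then $C_z$ contains the projection of $q[u_A]$ onto this kernel. Hence, for such $q$,
$$q[u_A]\in C_z\quad(z\in A),\qquad\operatorname{dist}(q[u_A],C_z)=\sqrt\kappa\,\|p\|\quad(z\notin A).\tag{8}$$

**Reducing the dimension.** Let $\mathcal V$ consist of $0$, the points $q_k[u_A]$ and $q_k[u_A-P_zu_A]$, and the vectors $g_k[a_{A,z}]/(5n\|g_k\|)$ with $g_k\ne0$. All have norm at most one.

If $K=\infty$, let $\Pi$ be the identity and let $\xi=0$.

If $K<\infty$, then $\log|\mathcal V|=O(n\log N+\log K)$. Put $\xi=\epsilon^2/(n\sqrt K)$. The Johnson–Lindenstrauss lemma, applied to $\pm\mathcal V$ and followed by polarization and rescaling, gives a linear map $\Pi$ into dimension $O(\xi^{-2}\log|\mathcal V|)$ with
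$$\|\Pi v\|\le1,\qquad|\langle\Pi v,\Pi v'\rangle-\langle v,v'\rangle|\le\xi\qquad(v,v'\in\mathcal V).\tag{9}$$
This is the dimension claimed in the theorem. The bounds (9) extend to the convex hull of $\mathcal V$. On that hull, $\Pi$ changes distances by at most $2\sqrt\xi\le2\epsilon$.

**The instance.** For $j\ge0$ and $B\ni z$, define the affine function
$$H_{j,B,z}(w)=h_j(0)-5n\xi\|g_j\|+\langle\Pi g_j[a_{B,z}],w\rangle.$$
Set
$$\ell(w,z)=\begin{cases}\max\big\{0,\ \sup_{j,\,B\ni z}H_{j,B,z}(w)\big\},&w\in\Pi C_z,\\ +\infty,&\text{otherwise.}\end{cases}$$
This function is closed, convex and nonnegative, and $\ell(0,z)=0$ because $h_j(0)\le0$. Let $f(\cdot,z)$ be its Moreau envelope, let $w^*=0$, and let $w_1=\Pi(x_0,0)$. Since $p_0=0$, we have $w_1=\Pi q_0[u_A]$ for every $A$. Thus $\|w_1\|\le1$, and we have an instance.

By (7), (9) and Lemma 8, on $\Pi C_z$ we have $\ell(\cdot,z)\le5n\|g_0\|\le5n/D_0\le\epsilon^2/2$. Therefore, for all $w$,
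$$\operatorname{dist}(w,\Pi C_z)\le\sqrt{2f(w,z)}\le\operatorname{dist}(w,\Pi C_z)+\epsilon.\tag{10}$$

**The algorithm follows the path.** Suppose that the sample points are distinct, and let $A$ be the set they form. Put $v(\sigma)=\Pi q(\sigma)[u_A]$. By (8), $v(\sigma)\in\Pi C_z$ for every $z\in A$. For such $z$, all $j$ and all $B\ni z$, (7) and (9) give
$$h_j(q(\sigma))-10n\xi\|g_j\|\le H_{j,B,z}(v(\sigma))\le h_j(q(\sigma)).$$

Let $\sigma\in[t_k,t_{k+1})$. By Lemma 8(c), $\ell(v(\sigma),z)\le h_k(q(\sigma))$. The affine minorant $H_{k,A,z}$ is therefore within $\zeta(\sigma)=10n\xi\|g_k\|$ of $\ell(\cdot,z)$ at $v(\sigma)$. So its gradient $\Pi g_k[a_{A,z}]$ is a $\zeta(\sigma)$-subgradient there.

These gradients have norm at most $\Gamma(\sigma)=5n\|g_k\|$, which is nonincreasing. By Lemma 9(b), their average over $z\in A$ is $\Pi g_k[u_A]=-v'(\sigma)$. Thus Lemma 10 applies. Lemma 8(a) and $D_0=e^5n^2/\epsilon^2$ give
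$$12\,\Gamma(0)^2+12\int\Gamma^2\le300n^2\Big(\frac1{8D_0^2}+\frac1{8D_0}\Big)\le\epsilon^2.$$
If $K=\infty$, then $\zeta=0$. Otherwise,
$$2\int\zeta=20n\xi\sum_{k<K}\|q_{k+1}-q_k\|\le20n\xi\sqrt{K/8}\le8\epsilon^2.$$
Hence, conditionally on any sample of distinct points,
$$\|w_t-v((t-1)\eta)\|_{L^2}\le3\epsilon\qquad\text{for all }t.\tag{11}$$

**The risk.** Let $\bar q_T=(\bar x_T,\bar p_T)$ be the average of $q((t-1)\eta)$ over $t\in[T]$. This point is deterministic. Draw a fresh $z\sim\mathcal D$, and let $\mathcal E$ be the event that $z_1,\dots,z_n,z$ are distinct. Then $\Pr(\mathcal E^c)\le n^2/N\le\epsilon^2$.

On $\mathcal E$, (8)–(10) show that $\sqrt{2f(\Pi\bar q_T[u_A],z)}$ is within $3\epsilon$ of $\sqrt\kappa\|\bar p_T\|$. By (11) and the Lipschitz property of $\sqrt{2f}$, replacing $\Pi\bar q_T[u_A]$ by $\bar w_T$ costs at most $3\epsilon$ in $L^2$. Outside $\mathcal E$, both $\sqrt{2f(\bar w_T,z)}$ and $\sqrt\kappa\|\bar p_T\|$ lie in $[0,1]$, which costs at most $\epsilon$ more. Therefore
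$$\big|\psi_T-\sqrt\kappa\|\bar p_T\|\big|\le7\epsilon.\tag{12}$$

The same argument applies to $\psi_T^{\rm last}$, with $q((T-1)\eta)$ in place of $\bar q_T$. For $T=\lceil t_k/\eta\rceil$, that point is within $\eta\|g_0\|\le\epsilon$ of $q_k$. Since $\sqrt\kappa\|p_k\|=\varphi(5k)$, part 2 follows.

For part 1, choose $k$ with $t_k\le\eta T<t_{k+1}$. Let $\Delta=\sup_j\|q_{j+1}-q_j\|$, so that $\sqrt\kappa\,\Delta\le60\lambda$ by Lemma 8(a). For $\sigma<t_{k+1}$,
$$\|q(\sigma)-q_k\|\le\Delta\Big(1+\sum_{j=1}^k\mathbf 1\{\sigma<t_j\}\Big).$$
For $1\le j\le k$, the fraction of $t\in[T]$ with $(t-1)\eta<t_j$ is at most $2e^{5(j-k)}$. Averaging gives $\|\bar q_T-q_k\|\le4\Delta$, so
$$\big|\sqrt\kappa\|\bar p_T\|-\varphi(5k)\big|\le240\lambda.$$
Finally, $|\varphi(\ln(\eta T/\tau_0))-\varphi(5k)|\le5\lambda$. For $k=0$ this uses that $\varphi$ vanishes on the negative axis. Combining these bounds with (12) proves part 1. ∎

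### A.5 Proof of Theorem 4

Let the graph of $\varphi$ consist of $M$ consecutive triangles of height $\frac16$ and slopes $\pm\lambda$, starting at $0$, where $\lambda=3\cdot10^{-5}/M$. The energy is $\lambda M/3=10^{-5}$. The function vanishes after $\Lambda=M/(3\lambda)=O(M^2)$.

Apply Theorem 3 with $\epsilon=10^{-3}$. For each of the $2M+1$ corners $s$ of the graph, take $T=\lceil\tau_0e^s/\eta\rceil$. Including the rounding error, $|\psi_T-\varphi(s)|\le0.015$. Thus $R_T\le\frac1{400}$ at the zeros and $R_T\ge\frac1{100}$ at the peaks. The last of these times satisfies $\eta T\le2\cdot10^6n^2e^\Lambda\le n^2e^{CM^2}$. The dimension bound follows from Theorem 3.

For the second statement, use infinitely many triangles, the $m$-th with slopes $\pm10^{-5}/m^2$. The energy is $\frac13\cdot10^{-5}\sum_mm^{-2}<10^{-5}$, and the same estimates hold at every corner. ∎

## Appendix B. Missing Proofs from Section 5

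### B.1 The Stability Bound

The next estimate is known up to constants (Lei and Ying, 2020; Nikolakakis et al., 2023). We include a proof for our range of step-sizes, using the leave-one-out argument of Schliserman and Koren (2022).

**Lemma 11.** *For every instance and every $\eta\in(0,1]$, we have $R_T\le\frac5{\eta T}+\frac{9\eta T}{n^2}$.*

**Proof.** Let $\bar w_T^{(i)}$ be the output when $f(\cdot,z_i)$ is replaced by zero and the weights $\pi_{t,j}$ are unchanged. It is independent of $z_i$. Gradient steps of size at most one on convex 1-smooth functions are nonexpansive, so
$$\|\bar w_T-\bar w_T^{(i)}\|\le Y_i:=\eta\sum_{t\le T}\pi_{t,i}\|\nabla f(w_t,z_i)\|.$$
Split $\pi_{t,i}$ into $1/n$ and a martingale difference of conditional variance at most $1/n$. This gives
$$\mathbb EY_i^2\le2\eta^2\Big(\frac T{n^2}+\frac1n\Big)\sum_{t\le T}\mathbb E\|\nabla f(w_t,z_i)\|^2.$$
By $\|\nabla f\|^2\le2f$ and (1), $\frac1n\sum_i\mathbb EY_i^2\le\frac{2\eta T}{n^2}+\frac2n$.

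The Lipschitz property of $\sqrt{2f}$ gives $f(w,z)\le2f(w',z)+\|w-w'\|^2$. Using this twice, together with independence,
$$R_T\le2\,\mathbb Ef(\bar w_T^{(i)},z_i)+\mathbb EY_i^2\le4\,\mathbb Ef(\bar w_T,z_i)+3\,\mathbb EY_i^2.$$
Averaging over $i$ and using (1) yields $R_T\le\frac2{\eta T}+\frac{6\eta T}{n^2}+\frac6n$. The claim follows from $\frac6n\le\frac3{\eta T}+\frac{3\eta T}{n^2}$. ∎

### B.2 Proof of Theorem 6

Call the odd-indexed times in Definition 2 *peaks*. By Lemma 11, every peak $t$ satisfies either $\eta t\le1000$ or $t\ge t_*:=\lceil n^2/(1800\eta)\rceil$.

By (1), each step has length at most $\eta$, so $|\psi_{t+1}-\psi_t|\le\eta$. The total variation of $\psi$ over the times with $\eta t\le1000$ is therefore at most $1000$. Each peak is preceded by its own rise of at least $1/\sqrt{200}$, so there are $O(1)$ peaks of the first kind.

Each peak of the second kind is followed by its own fall of at least $1/\sqrt{200}$ inside $[t_*,T]$. By Cauchy–Schwarz and Theorem 5,
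$$\sum_{t=t_*}^{T-1}|\psi_{t+1}-\psi_t|\le16\Big(\sum_{t=t_*}^{T-1}\frac1t\Big)^{1/2}\le16\sqrt{1+\ln_+\frac{1800\,\eta T}{n^2}}.$$
This bounds the number of such peaks and completes the proof. ∎
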